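\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\tH}{\widetilde H}

\begin{document}

\title{Random Lindblad operators with at least $(1+\varepsilon)N^2$ jumps:\\
Ginibre statistics and a chaotic--regular transition by superdecoherence}
\author{Claude}
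\date{Autonomous unpublished manuscript}

\begin{abstract}
We study correlations between neighboring eigenvalues of purely dissipative Lindblad operators of an $N$-level system, built from $r$ independent Gaussian jump operators. Superdecoherence multiplies the off-diagonal entries of the Choi matrix by $p\in[0,1]$. For $r\ge(1+\varepsilon)N^2$ and $p\ge N^{-3/2}(\log N)^K$, with $K$ an absolute constant, we prove that the distribution of complex spacing ratios converges to that of the Ginibre ensemble. If moreover $p\gg N^{-1/2}$, the eigenvalues converge to the Ginibre point process near every non-real interior point of the lemon-shaped spectrum. For $r\ge N^2$ and $p\ll N^{-3/2}/\log N$, almost all eigenvalues instead form nearly degenerate pairs with one-dimensional Poisson statistics. For $r\ge(1+\varepsilon)N^2$, superdecoherence therefore turns a chaotic generator into a regular one at $p=N^{-3/2}$, up to logarithms. This is far below the value $N^{-1/2}$ at which the spectrum is observed to change shape. The proof rests on an independent Gaussian component of fixed relative strength, which we find inside a rectangular Wishart matrix. On the chaotic side, the case $r=N^2$ remains open.
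\end{abstract}

\maketitle

\section{Introduction}

Repulsion between neighboring eigenvalues is the standard fingerprint of quantum chaos. For open systems the eigenvalues are complex. Grobe, Haake and Sommers \cite{GHS} proposed that chaotic dissipative dynamics produces the local statistics of the Ginibre ensemble, while regular dynamics produces uncorrelated levels. The proposal was later carried over to Lindblad operators \cite{AKMP,SRP}, for which it is usually tested with complex spacing ratios. See Ref.~\cite{review} for a recent review.

The reference objects of this theory are random Lindblad operators. Denisov \emph{et al.} \cite{Denisov} found that their spectra fill a lemon-shaped domain. Tarnowski \emph{et al.} \cite{source} computed the density inside the lemon and connected these operators to classical Kolmogorov generators by superdecoherence, with a parameter $p$ running from $1$ (quantum) to $0$ (classical); see also Ref.~\cite{faces}. They found that the spectrum changes shape at $p\sim N^{-1/2}$, where $N$ is the dimension of the Hilbert space. They also observed Ginibre spacing ratios numerically, and asked whether superdecoherence can change a generator from chaotic to regular.

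To our knowledge, Ginibre statistics has not been proved for these Lindblad operators at any value of $p$. For Kolmogorov generators the global density is known rigorously \cite{BCC}. Bulk universality is known for matrices with independent, identically distributed entries \cite{TV,MO,Osman,DY}, and there are results for deformed complex Ginibre matrices \cite{Zhang,ASS}. A random Lindblad operator falls outside these results for two reasons. Its entries are dependent, with no visible Gaussian part. In addition, for $p\ll N^{-1/2}$ it is dominated by a Hermitian term, so that only a vanishing fraction of the modes mix near a given eigenvalue. This regime resembles the Rosenzweig--Porter model \cite{vSW}, whose non-Hermitian version was studied in Ref.~\cite{DK}.

This work settles both the statistics and the question of Ref.~\cite{source} for generators with $r\ge(1+\varepsilon)N^2$ Gaussian jump operators and no added Hamiltonian. We prove that their spacing ratios follow the Ginibre law for all $p\ge N^{-3/2}(\log N)^K$. For $p\ll N^{-3/2}/\log N$ we prove that the statistics is regular. The ensemble sampled in Ref.~\cite{source} has $r=N^2$. Our result on the regular side covers it, but our results on the chaotic side do not.

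Section~\ref{sec:scene} fixes the ensemble and the notation. Section~\ref{sec:chaos} treats the chaotic phase and Section~\ref{sec:regular} the regular one. Open questions are collected in Section~\ref{sec:concl}. The Appendixes contain the proofs of the three main tools: a Gaussian decomposition of Wishart matrices, a dimension-free universality theorem for deformed real Ginibre matrices, and a resolvent estimate.

\section{Setting the scene}\label{sec:scene}

Put $n=N^2$. A Hermitian $n\times n$ matrix $C$ defines a map on $N\times N$ matrices and an associated generator,
\begin{equation}
\Phi_C(\rho)_{ab}=\sum_{j,l}C_{aj,bl}\,\rho_{jl},\qquad
\cL[C](\rho)=\Phi_C(\rho)-\tfrac12\{\Phi_C^\ddag(1),\rho\},
\end{equation}
where $\Phi^\ddag$ is the dual map. Both are linear in $C$. We regard them as real matrices acting on Hermitian $\rho$, with the Hilbert--Schmidt scalar product. Superdecoherence is the map $C\mapsto C^{(p)}=pC+(1-p)\diag C$.

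Let $G$ be an $n\times r$ matrix of independent standard complex Gaussian variables. Its columns are the jump operators, and $W=GG^\dagger$ is a Wishart matrix. The ensemble is
\begin{equation}
\cL^{(p)}=\cL[W^{(p)}]/(Nr).
\end{equation}
The parameters $r$ and $p$ may depend on $N$, and $N\to\infty$. Normalizing by $\Tr W$, as in Ref.~\cite{source}, would not affect spacing ratios.

Traceless matrices form an invariant subspace. Let $\ell_1,\dots,\ell_{n-1}$ be the eigenvalues on it, counted with multiplicity. The remaining eigenvalue is $0$. The complex spacing ratio \cite{SRP} of $\ell_k$ is $(\ell_k^{NN}-\ell_k)/(\ell_k^{NNN}-\ell_k)$, formed from its nearest and next-to-nearest neighbors. We write $\nu_N$ for the empirical distribution of these $n-1$ ratios.

The Ginibre process of intensity $\sigma/\pi$ is the determinantal process with kernel
\begin{equation}
K_\sigma(\zeta,\zeta')=\frac\sigma\pi\exp\Big[\sigma\zeta\bar\zeta'-\frac\sigma2\big(|\zeta|^2+|\zeta'|^2\big)\Big].
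\end{equation}
It is stationary and ergodic. The law $\nu_{\rm Gin}$ of the spacing ratio of its typical point does not depend on $\sigma$. This is the horse-shoe distribution.

For a finite, compactly supported measure $\mu$ on $\mathbb R$ define
\begin{equation}\label{eq:v}
f_x(s)=\int\frac{\mu(d\xi)}{(x-\xi)^2+s^2},\quad
v(x)=\inf\{s>0:f_x(s)\le1\},\quad
\psi(x)=x+\int\frac{(x-\xi)\,\mu(d\xi)}{(x-\xi)^2+v(x)^2},
\end{equation}
and put $\varrho=\psi'/2\pi$ on $\{v>0\}$. By Biane's description of free convolution with a semicircle \cite{Biane}, $\psi$ is increasing and $\int v\,d\psi=\pi\mu(\mathbb R)$. Hence the planar measure
\begin{equation}\label{eq:m}
\mm=\varrho(x)\,\mathbf 1\{|y|<v(x)\}\,dx\,dy
\end{equation}
has total mass $\mu(\mathbb R)$. Moreover $\varrho\le1/\pi$. Indeed, $\psi(x)=F(x+iv(x))$ with $F(\zeta)=\zeta+\int\mu(d\xi)/(\zeta-\xi)$. On this curve $F'=\psi'/(1+iv')$ and $|F'-1|\le1$, which gives $\psi'\le2$.

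Throughout, $L=\log N$. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Constants $c,C$ may depend on fixed parameters, but exponents in bounds such as $L^C$ are absolute. A GUE matrix has density proportional to $e^{-\Tr U^2/2}$, and a real Ginibre matrix has independent standard Gaussian entries.

\section{Local statistics of random Lindblad operators}\label{sec:chaos}

\subsection{Ginibre universality}

\begin{theorem}\label{thm:csr}
There is an absolute constant $K$ with the following property. Fix $\varepsilon>0$, and let $r\ge(1+\varepsilon)N^2$ and $N^{-3/2}(\log N)^K\le p\le1$. Then $\nu_N\to\nu_{\rm Gin}$ weakly, in probability.
\end{theorem}

When $p\gg N^{-1/2}$ we also have a pointwise statement. Let $v_*$ and $\varrho_*$ be the functions above for the law $\mu_*$ of a sum of two independent semicircular variables on $[-1,1]$. Then $\{|y|<v_*(x)\}$ is the lemon of Ref.~\cite{Denisov}, and $\varrho_*$ is the density computed in Ref.~\cite{source}.

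\begin{theorem}\label{thm:lemon}
Fix $\varepsilon>0$, and let $r\ge(1+\varepsilon)N^2$ and $p\sqrt N\to\infty$. Fix $z=x+iy$ with $0<|y|<v_*(x)$. Then the point process
\[
\big\{p^{-1}N\sqrt r\,(\ell_k+1)-Nz\big\}_k
\]
converges in law to the Ginibre process of intensity $\varrho_*(x)$.
\end{theorem}

For the rest of this section we work under the assumptions of Theorem~\ref{thm:csr}.

\subsection{Random Matrix model}

Let $\Xi=(W-r)/\sqrt r$, which has the covariance of a GUE matrix. Put $\widehat X=\cL[\Xi^{(p)}]/p$, and let $X$ be its restriction to traceless matrices. On these $\cL[1]=-N$, so the eigenvalues of $X$ are $p^{-1}N\sqrt r\,(\ell_k+1)$.

One cannot simply replace $\Xi$ by a Gaussian matrix. For real Wishart matrices this is known to require $r\gg n^3$ in total variation \cite{JL,BDER}. It turns out that a fixed fraction of $\Xi$ is nevertheless Gaussian.

\begin{proposition}\label{prop:gauss}
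For every $\varepsilon>0$ there are $t\in(0,1)$ and $c,C>0$ such that the following holds for all integers $n\ge1$ and $r\ge(1+\varepsilon)n$. There is a random Hermitian $n\times n$ matrix $W'$ such that, for an independent GUE matrix $U$,
\[
d_{\rm TV}\big(W,\;W'+\sqrt{tr}\,U\big)\le Ce^{-cr}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:gauss}. The result can be viewed as a finite-dimensional relative of the failure of Cram\'er's theorem in free probability \cite{BV}.

We may thus replace $W$ by $W'+\sqrt{tr}\,U$ in statements that hold in probability. The matrix $U^{(p)}/p$ can be realized as the sum of a GUE matrix $U'$ and an independent diagonal Gaussian matrix. The map $C\mapsto\Phi_C$ is an isometry onto the real $n\times n$ matrices, so $\Phi_{U'}$ is a real Ginibre matrix. Its compression $\Gamma$ to traceless matrices is independent of $\Phi_{U'}^\ddag(1)$, which is read from the row of the identity. Therefore
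\begin{equation}\label{eq:model}
X=A+\sqrt t\,\Gamma ,
\end{equation}
where $\Gamma$ is a real Ginibre matrix independent of the $\sigma$-field $\cA$ generated by $A$ and by
\[
B=p^{-1}\Phi^\ddag_{\Xi^{(p)}}(1).
\]

The same argument applies to the centered Kolmogorov generator
\begin{equation}\label{eq:K}
\cK_{aj}=\Xi_{aj,aj}-\delta_{aj}\sum_b\Xi_{bj,bj}.
\end{equation}
The diagonal entries of $W$ are independent $1\times1$ Wishart matrices, and Proposition~\ref{prop:gauss} applies to each. So for every $r\ge N^2$, the restriction of $\cK$ to vectors of zero sum also has the form \eqref{eq:model}, up to an error $CN^2e^{-cr}$ in total variation.

The next result gives the local statistics of such models. For a real matrix $A$ write $A_z=A-z$ and
\begin{equation}\label{eq:H}
H=(A_z^\dagger A_z+\eta^2)^{-1},\qquad \tH=(A_zA_z^\dagger+\eta^2)^{-1},\qquad
\sigma=\eta^2\Tr H\tH+\frac{|\Tr HA_z^\dagger\tH|^2}{\Tr H^2}.
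\end{equation}

\begin{proposition}\label{prop:gin}
Consider a sequence of deterministic real square matrices $A$, points $z$, and numbers $\eta\to\infty$. Assume that, for a fixed $c>0$,
\[
\Tr H=1,\qquad c\le|\im z|/\eta\le1/c,\qquad
\eta^2\Tr H_1H_2\ge c\quad\text{for all }H_1,H_2\in\{H,\tH,H^T,\tH^T\}.
\]
Then $c\le\sigma\le2$. For a real Ginibre matrix $\Gamma$, the correlation functions of the eigenvalues of $A+\Gamma$ satisfy
\[
\rho_m(z+\zeta_1,\dots,z+\zeta_m)=\det[K_\sigma(\zeta_i,\zeta_j)]_{i,j\le m}+o(1)
\]
for every $m$, locally uniformly in $\zeta$.
\end{proposition}

The proof, in Appendix~\ref{app:gin}, follows the partial Schur method of Maltsev and Osman \cite{MO} and its real versions \cite{Osman,DY}, where the parameter $\sigma$ already appears. The new feature is that neither the dimension nor the norm of $A$ enters the hypotheses. This is what allows us to approach $p=N^{-3/2}$.

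\subsection{Bulk of the spectrum}

Let $\Pi$ be the projection onto diagonal matrices (populations), and let $P=1-\Pi$ project onto coherences. Then
\begin{equation}
\Pi\widehat X\Pi=\cK/p,\qquad P\widehat XP=D+\Omega,\qquad D=-\tfrac12P\{B,\cdot\}P,\qquad\Omega=P\Phi_\Xi P .
\end{equation}
The matrix $D$ is real symmetric and $\cA$-measurable. From now on $f_x,v,\psi,\varrho$ and $\mm$ refer to the counting measure of its $n-N$ eigenvalues. The natural scale of $v$ is
\[
\eta_0=\min(N,pN^{3/2})\ge L^K .
\]
Fix $M\ge2$. We call $z=x+iy$ an \emph{$M$-bulk point} if $v=v(x)$ satisfies
\begin{equation}\label{eq:bulk}
v\ge\frac{\eta_0}L,\qquad \Tr(|D-x|+v)^{-1}\le L^3v,\qquad f_x(Mv)\le\frac1{20},\qquad \frac1M\le\frac{|y|}v\le1-\frac1M .
\end{equation}

\begin{lemma}\label{lem:bulk}
With probability tending to one, the points that are not $M$-bulk points have $\mm$-mass at most $(C/M+o(1))n$, with $C$ absolute.
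\end{lemma}

\begin{proof}
The matrix $\Phi_W^\ddag(1)$ is an $N\times N$ Wishart matrix with $Nr$ degrees of freedom. So with probability tending to one, $\|D\|\le\|B\|\le CN+C\sqrt{NL}/p$. Also $v\le N$, and $v$ vanishes at distance greater than $N$ from the spectrum of $D$. Hence $\{v>0\}$ lies in $\{|x|\le C\sqrt L\,n/\eta_0\}$. Since $\varrho\le1/\pi$, the first condition in \eqref{eq:bulk} fails on mass at most $Cn/\sqrt L$.

For any matrix $T\ge0$, the integral of $\Tr T(|D-x|+1)^{-1}$ over that interval is at most $CL\Tr T$. Apply Markov's inequality separately in each of the $O(L)$ dyadic ranges of $v$. This gives
\begin{equation}\label{eq:markov}
\mm\big\{v\ge1,\ \Tr T(|D-x|+v)^{-1}>L^3v\Tr T/n\big\}\le Cn/L ,
\end{equation}
and $T=1$ handles the second condition.

If the third condition fails, then for some $k\ge0$ the interval of radius $s=2^kMv(x)$ about $x$ contains at least $c2^{-k/2}s^2$ eigenvalues. Fix $k$. Vitali's lemma selects disjoint intervals of this kind, with radii $s_i$, such that each interval of the family meets a selected one of at least half its radius. The integral of $v$ over the corresponding $x$ is thus at most $C\sum_is_i^2/(2^kM)\le C2^{-k/2}n/M$. Summing over $k$ gives $Cn/M$. Finally, the last condition removes a fraction $2/M$ of the mass.
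\end{proof}

For a real matrix $S$ we use the Hermitized resolvent
\[
\cG_S(z,\omega)=\begin{pmatrix}-i\omega&S_z\\S_z^\dagger&-i\omega\end{pmatrix}^{-1}
=\begin{pmatrix}i\omega\tH&S_zH\\HS_z^\dagger&i\omega H\end{pmatrix},
\]
where $H$ and $\tH$ are formed from $S$ with $\eta=\omega$. Resolvents on subspaces are extended by zero. The next two statements are proved in Appendix~\ref{app:res}.

\begin{lemma}\label{lem:stein}
Let $Z_1,\dots,Z_r$ be independent, centered real matrices, each with uncorrelated entries of variance $t/r$, where $t\le1$. Assume that the entries are polynomials of degree at most two in Gaussian variables, and that $\E\|Z_s\|^q\le C_q$ for all $q$. Let $S$ be deterministic and put $\cG=\cG_{S+\sum Z_s}(z,\omega)$ and $u=\frac12\im\E\Tr\cG$. Suppose that $\kappa\ge1$, $1\le\omega\le\kappa\sqrt r$, and $\E\|\cG\|_2^q\le C_q\kappa^q$ for all $q$. Then for deterministic $T$ with $\|T\|\le1$,
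\[
\E\big|\Tr T\cG-\Tr T\cG_S(z,\omega+tu)\big|^2\le C\kappa^C .
\]
\end{lemma}

\begin{proposition}\label{prop:res}
For each $M$-bulk point $z$, choose $z'$, $\omega$ and $T$ as functions of $z$ and $D$, with $|z'-z|\le v/\sqrt L$, $v/L\le\omega\le10Mv$ and $\|T\|\le1$. There is $u=u(D,z',\omega)\ge0$ such that
\begin{equation}\label{eq:res}
\Tr T\cG_X(z',\omega)=\Tr T\cG_D(z',\omega+u)+O(v/L^2),\qquad \tfrac12\im\Tr\cG_X(z',\omega)=u+O(v/L^2)
\end{equation}
at all $M$-bulk points outside a random set $\mathcal E$ with $\E\,\mm(\mathcal E)=o(n)$. If $p\ge N^{-1/2}$, then also $\sup_z\mathbb P(z\in\mathcal E)\to0$.
\end{proposition}

\subsection{Proofs of Theorems~\ref{thm:csr} and \ref{thm:lemon}}

\emph{Step 1: from $X$ to $A$.} We will use \eqref{eq:res} for a bounded number of triples $(z',\omega,T)$. Call an $M$-bulk point \emph{good} if all these estimates hold with conditional probability at least $1/2$, given $\cA$. By Proposition~\ref{prop:res}, the $M$-bulk points that are not good have expected mass $o(n)$.

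Condition on $\cA$ and fix a good point $z$. With probability at least $1/2$ we have $\|\cG_X\|_2^2=\im\Tr\cG_X/\omega\le L^C$. The function $\|\cG_X\|_2$ is $1$-Lipschitz in $\Gamma$, so Gaussian concentration bounds all its moments. Write $\sqrt t\,\Gamma$ as a sum of $n$ independent Gaussian matrices and apply Lemma~\ref{lem:stein}. Comparing with \eqref{eq:res} gives $\omega_A=\omega+tu+O(v/L^2)$ such that
\begin{equation}\label{eq:AD}
\Tr T\cG_A(z',\omega_A)=\Tr T\cG_D(z',\omega+u)+O(v/L^2).
\end{equation}
Taking $T=1$ in \eqref{eq:res} also gives, with $z'=x'+iy'$,
\begin{equation}\label{eq:sc}
u=(\omega+u)\,f_{x'}\Big(\sqrt{y'^2+(\omega+u)^2}\Big)+O(v/L^2).
\end{equation}

\emph{Step 2: products of resolvents.} Let $P_x$ be the spectral projection of $D$ onto $[x-Mv,x+Mv]$. The eigenvalues outside this interval contribute at most $2f_x(Mv)\le1/10$ to $f_x(v)=1$. Hence
\begin{equation}\label{eq:Px}
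0.9\,v^2\le\Tr P_x\le(M^2+1)v^2 .
\end{equation}
Take $z'=z$ and $\omega=10Mv$. Then \eqref{eq:sc} gives $u\le(\omega+u)/20+o(v)$. Let $K_1,K_2$ be any two of $\omega_A^2H$, $\omega_A^2\tH$ and their transposes, formed from $A$ with $\eta=\omega_A$. They satisfy $0\le K_i\le1$. Since $P_x$ is real, \eqref{eq:AD} with $T=P_x\oplus0$ and $T=0\oplus P_x$ yields
\[
\Tr P_xK_i\ge\Big(\frac{19}{20}\cdot\frac{100}{102}-o(1)\Big)\Tr P_x\ge0.9\Tr P_x .
\]
Thus $\|P_x-K_i^{1/2}P_x\|_2^2\le0.1\Tr P_x$, and
\[
\Tr K_1K_2\ge\|K_1^{1/2}K_2^{1/2}P_x\|_2^2\ge(1-2\sqrt{0.1})^2\Tr P_x .
\]
The matrices $H,\tH$ increase as $\eta$ decreases. So, for all pairs appearing in Proposition~\ref{prop:gin},
\begin{equation}\label{eq:two}
\Tr H_1H_2\ge c/v^2\qquad(0<\eta\le v).
\end{equation}
For $\eta\asymp v$ this persists at all $z'$ with $|z'-z|\le v/\sqrt L$, by the elementary inequality \eqref{eq:form} below.

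\emph{Step 3: the scale $\eta$.} Take $\omega=v/L$. By \eqref{eq:Px}, the derivative of $f_{x'}(s)$ with respect to $s^2$ is at most $-c/v^2$ for $s\le2v$. In particular $v(x')=v+o(v)$, and $\eta_D=\sqrt{v(x')^2-y'^2}\asymp v$. The value of $f_{x'}$ in \eqref{eq:sc} is at most $1+O(1/L)$, which forces $\omega+u\ge cv$. That value is then $1+O(1/L)$, and so $\omega+u=\eta_D+O(v/L)$.

Now \eqref{eq:AD} with $T=1$ shows that $t\Tr H=1+O(1/L)$ at $\eta=\omega_A=t\eta_D+O(v/L)$. By \eqref{eq:two}, the equation $t\Tr H=1$ has a solution $\eta_A(z')=\omega_A+O(v/L)$. Proposition~\ref{prop:gin} therefore applies to $(A,z,\eta_A)/\sqrt t$. Given $\cA$, the eigenvalues of $X-z$ are asymptotically a Ginibre process of intensity $\sigma_A/\pi\ge c$, where $\sigma_A$ is \eqref{eq:H} at $\eta=\eta_A$. This holds along any sequence of good points, hence uniformly.

\emph{Step 4: the intensity.} Put $g_A(z')=-\Tr HA_{z'}^\dagger$, evaluated at $\eta_A(z')$. Implicit differentiation gives $\partial_{\bar z}g_A=\sigma_A$. The same quantity for $D$ and $\eta_D$ is $g_D(z')=\psi(x')-x'-iy'$, for which $\partial_{\bar z}g_D=\pi\varrho(x)$.

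Use \eqref{eq:AD} with $T$ equal to the identity in one off-diagonal block. Since $|\partial_\eta\Tr HA_z^\dagger|\le2\Tr H\le C$, and likewise for $D$, we get $g_A-g_D=O(v/L)$ at the three points $z$, $z+v/\sqrt L$ and $z+iv/\sqrt L$. The trace of a product of $j\ge2$ resolvent blocks is $O(v^{2-j})$. Together with \eqref{eq:Px} and \eqref{eq:two}, this shows that the second derivatives of $g_A$ and $g_D$ are $O(1/v)$ there. Finite differences give
\[
\sigma_A=\pi\varrho(x)+O(L^{-1/2}).
\]

\emph{Step 5: proof of Theorem~\ref{thm:csr}.} Let $\varphi$ be continuous on the closed unit disk, with $0\le\varphi\le1$. Let $S_b(z)$ be $b^{-2}$ times the sum of $\varphi$ over the spacing ratios of those eigenvalues of $X$ that lie in the square of side $b$ centered at $z$. Then
\[
\int S_b(z)\,d^2z=(n-1)\int\varphi\,d\nu_N .
\]
For a Ginibre process of intensity $\varrho$, this functional is almost surely continuous in the configuration. By ergodicity it tends to $\varrho\int\varphi\,d\nu_{\rm Gin}$ as $b\to\infty$. Given $\delta>0$, Steps 3 and 4 thus provide $b$ such that, for large $N$ and every good $z$,
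\[
\E\Big[\Big(\varrho(x)\int\varphi\,d\nu_{\rm Gin}-S_b(z)\Big)_+\,\Big|\,\cA\Big]\le\delta .
\]
The good set has area at most $Cn$, because $\varrho\ge c$ on it. By Lemma~\ref{lem:bulk} and Step 1, its mass is at least $(1-C/M-o(1))n$ in probability. Integrate over it, then let $\delta\to0$ and $M\to\infty$. This gives $\int\varphi\,d\nu_N\ge\int\varphi\,d\nu_{\rm Gin}-o(1)$ in probability. The same bound for $1-\varphi$ completes the proof. \qed

\medskip
\emph{Step 6: proof of Theorem~\ref{thm:lemon}.} For $p=1$ the spectral distribution of $B/N$ tends to the semicircle on $[-2,2]$ \cite{BY}. Amplifying the diagonal by $1/p$ changes $B/N$ by a matrix of normalized Hilbert--Schmidt norm $O(1/(p\sqrt N))$ in probability, so the limit persists. Up to rank $2N$, the matrix $D$ is $-\frac12(B\otimes1+1\otimes B^T)$. Hence the spectral distribution of $D/N$ tends to $\mu_*$ in probability.

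It follows that $v(Nx)/N\to v_*(x)$ and $\varrho(Nx)\to\varrho_*(x)$. For a suitable fixed $M$, the point $Nz$ is then an $M$-bulk point with probability tending to one. By the last assertion of Proposition~\ref{prop:res} it is also good with probability tending to one. Steps 3 and 4 give the result. \qed

\section{Superdecoherence: from chaotic to regular generators}\label{sec:regular}

At $p=0$ the coherences $|a\rangle\langle b|$ and $|b\rangle\langle a|$ are eigenoperators with a common real eigenvalue \cite{faces}. The next theorem shows that this structure survives almost up to the threshold of Theorem~\ref{thm:csr}.

\begin{theorem}\label{thm:poisson}
Let $r\ge N^2$ and $pN^{3/2}\log N\to0$. For every $u\in\mathbb R$, the planar point process
\[
\big\{N^{5/2}\sqrt r\,(\ell_k+1)-N^2u\big\}_k
\]
converges in law to a Poisson process on the real axis, of intensity $e^{-u^2}/(2\sqrt\pi)$, with every point counted twice. Moreover, $\nu_N\to\delta_0$ weakly, in probability.
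\end{theorem}

\begin{proof}
Put $\eta=pN^{3/2}$ and $x=nu$. The numbers $N^{5/2}\sqrt r(\ell_k+1)$ are the eigenvalues of $Y+\eta E$ on traceless matrices, where
\[
E=\cL[\Xi-\diag\Xi],\qquad Y=N^{3/2}\cK\oplus\diag(d_{ab})_{a\ne b},\qquad d_{ab}=-\frac n2(\xi_a+\xi_b).
\]
The variables $\xi_j=N^{-1/2}\sum_a\Xi_{aj,aj}$ are independent standardized Gamma variables. Their densities converge uniformly to the standard normal density.

For a bounded Borel set $I$, the expected number of pairs $a<b$ with $d_{ab}-x\in I$ tends to $|I|e^{-u^2}/(2\sqrt\pi)$. Disjoint pairs are independent. Each of the $O(N^3)$ couples of overlapping pairs has joint probability $O(n^{-2})$. By the Chen--Stein bound \cite{AGG}, $\{d_{ab}-x\}_{a<b}$ converges to the stated Poisson process. Each point occurs twice in the spectrum of $Y$.

We next show that $\eta E$ moves these points by $o(1)$. Let $w=\diag(w_{ab})$ with $w_{ab}=(1+|d_{ab}-x|)^{-1/2}$. Then $\E[w_{ab}^2\,|\,\xi_b]\le CL/n$. Writing $O_P$ for bounds in probability, we obtain
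\[
\Tr w^2=O_P(L),\qquad N\sum_{a,a',b\ \rm distinct}w_{ab}^2w_{a'b}^2=O_P(L^2).
\]
Given $\diag W$, the rows of $G$ have independent uniform directions. The off-diagonal entries of $\Xi$ are then orthogonal in $L^2$. Their second moments are at most $4$ when all diagonal entries of $W$ are at most $2r$, an event of probability tending to one. The off-diagonal entries of $\Phi_\Xi^\ddag(1)$ then have second moments at most $4N$. The anticommutator term only connects index pairs that share an index. Summing second moments gives
\[
\|wPEPw\|_2=O_P(L),\qquad\|wPE\Pi\|_2^2+\|\Pi EPw\|_2^2=O_P(NL),\qquad\Pi E\Pi=0 .
\]

For a fixed real $d\times d$ matrix $S$, one has $\mathbb P(\|(S+\Gamma)^{-1}\|>s)\le2.35\sqrt d/s$ \cite{SST}. By the Gaussian decomposition of \eqref{eq:K}, it follows that $\|(N^{3/2}\cK-z)^{-1}\|=O_P(1/N)$ on zero-sum vectors. This holds at $z=x$, and hence uniformly in any fixed disk $|z-x|\le b$.

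Suppose also that $z$ is at distance at least $\delta$ from all $d_{ab}$. Then $|d_{ab}-z|^{-1}\le C_{b,\delta}w_{ab}^2$. For $s\in[0,1]$, eliminate the population block of $Y+s\eta E-z$. The Schur complement is $\diag(d_{ab}-z)+E'$, where
\[
\|wE'w\|=O_P(\eta L+\eta^2L)\to0
\]
uniformly in $s$ and $z$. With probability tending to one, no such $z$ is therefore an eigenvalue for any $s$. Eigenvalues are continuous in $s$, and $b,\delta$ are arbitrary, so the first assertion follows.

Finally, let $S(x)$ be the sum of $1-|\text{spacing ratio}|$ over the eigenvalues of $Y+\eta E$ in $[x,x+1)\times[-1,1]$. By the first assertion, $S(nu)$ converges in law to a variable of mean $e^{-u^2}/\sqrt\pi$. Fatou's lemma gives
\[
\liminf\E\int(1-|\zeta|)\,d\nu_N(\zeta)\ge\liminf\int\E S(nu)\,du\ge1 .
\]
Hence $\nu_N\to\delta_0$.
\end{proof}

The $N$ eigenvalues of the Kolmogorov block are a vanishing fraction of the spectrum. Theorem~\ref{thm:poisson} is thus consistent with the Ginibre ratios observed for that block alone in Ref.~\cite{source}.

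\section{Conclusions}\label{sec:concl}

For purely dissipative generators with $r\ge(1+\varepsilon)N^2$ Gaussian jump operators, we proved Ginibre statistics and located its breakdown at $p=N^{-3/2}$, up to logarithmic factors. Heuristically, for $p<N^{-1/2}$ most eigenvalues lie in a band along the real axis whose width is $pN^{3/2}$ level spacings. The band is invisible on the scale of the whole spectrum, yet it remains a two-dimensional Ginibre gas until its width shrinks to one spacing. Chaotic statistics thus outlives the lemon by a factor of order $N$ in $p$.

The main case left open is the chaotic phase for $r=N^2$, and for fewer jumps. The proof of Proposition~\ref{prop:gauss} uses the gap between the spectrum of $W$ and zero, which closes at $r=N^2$. We have also not treated an added Hamiltonian, the statistics on the real axis or at the edge in the chaotic phase, or the crossover at $p\asymp N^{-3/2}$.

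\appendix

\section{The Gaussian component of a Wishart matrix}\label{app:gauss}

We prove Proposition~\ref{prop:gauss}, assuming as we may that $r$ is large. Put $m=r-n\ge\varepsilon r/(1+\varepsilon)$. The density of $W$ is proportional to $f_0(C)=e^{-\Tr C}(\det C)^m\mathbf 1\{C>0\}$. We run the heat equation backwards from $f_0$ with the help of an auxiliary matrix.

Let $C$ and $Y$ be Hermitian matrices of sizes $n$ and $m$, with eigenvalues $c_j$ and $y_a$. On the convex cone $\mathcal C=\{g>0\}$, where $g=c_{\min}+y_{\min}$, define
\[
h(C,Y)=\det(C\otimes1+1\otimes Y)=\prod_{j,a}(c_j+y_a).
\]
Put $h=0$ elsewhere. The function $h$ is continuous and log-concave.

Write $\mathcal V$ for the Vandermonde determinant. On invariant functions the Laplacian acts as $\mathcal V^{-1}\sum_j\partial_j^2\,\mathcal V$. On $\mathcal C$ we have $\mathcal V(c)\mathcal V(y)h=\pm\mathcal V(c,-y)$, which is harmonic. So $h$ is harmonic on $\mathcal C$. Being nonnegative and zero outside $\mathcal C$, it is subharmonic everywhere.

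Let $U_s$ and $Y_s$ be $\sqrt s$ times independent GUE matrices of sizes $n$ and $m$, and let $\gamma_s$ be the density of $Y_s$. Define
\[
f_s(C)=e^{-ns/2-\Tr C}\,\E\,h(C+s1,Y_s),\qquad
Z(s)=\int f_s=e^{ns/2}\iint e^{-\Tr C}h(C,Y)\gamma_s(Y)\,dC\,dY .
\]
A shift of the Gaussian variable, followed by subharmonicity, gives
\[
\E f_s(C+U_s)=e^{-\Tr C}\,\E\,h(C+U_s,Y_s)\ge e^{-\Tr C}h(C,0)=f_0(C).
\]
If $W'$ has density $f_s/Z(s)$, then $d_{\rm TV}(W,W'+U_s)\le1-Z(0)/Z(s)$. Since $Z$ is continuous at $0$, it suffices to prove $Z'/Z\le Cn^2e^{-cr}$ for $0<s\le tr$.

We have $\partial_s(e^{ns/2-\Tr C}\gamma_s)=\frac12(\Delta_C+\Delta_Y)(e^{ns/2-\Tr C}\gamma_s)$. This function decays exponentially on $\mathcal C$, so Green's formula gives
\[
Z'(s)=\tfrac12e^{ns/2}\int_{\partial\mathcal C}|\nabla h|\,e^{-\Tr C}\gamma_s(Y)\,dS .
\]
Parametrize $\mathcal C$ by $(C+g1,Y)$, with $(C,Y)\in\partial\mathcal C$ and $g>0$. The volume element is $dS\,dg/\sqrt2$. Every factor of $h$ increases with $g$, so $h(C+g1,Y)\ge g|\nabla h(C,Y)|/\sqrt2$. Integrating over $0<g<1/n$ yields
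\begin{equation}\label{eq:flux}
Z'(s)/Z(s)\le Cn^2\,\pi_s(g<1/n),
\end{equation}
where $\pi_s$ is the probability measure proportional to $e^{-\Tr C}h\,\gamma_s$.

By Pr\'ekopa's theorem, the marginal density of $Y$ under $\pi_s$ is $\gamma_s$ times a log-concave function. Its centered linear functionals of unit norm are therefore sub-Gaussian with variance parameter $s$. By unitary invariance, $\E Y$ is a scalar matrix. A net argument gives $y_{\max}-y_{\min}\le C\sqrt{sm}\le C\sqrt t\,r$, except with probability $e^{-m}$.

Given $Y$, the ordered numbers $c_j+y_{\max}$ have the eigenvalue density of $W$, multiplied by a constant times
\[
\prod_{j,a}\frac{c_j+y_a}{c_j+y_{\max}}\,\mathbf 1\{c_j>-y_{\min}\}.
\]
This factor is increasing in each $c_j$. The eigenvalue density of $W$ is log-supermodular on the ordered chamber, since $\partial_i\partial_j\log\mathcal V^2\ge0$ for $i\ne j$. For such a density, increasing functions are positively correlated \cite{KR}. Hence $c_{\min}+y_{\max}$ stochastically dominates $\lambda_{\min}(W)$.

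There is $c_0=c_0(\varepsilon)>0$ with $\mathbb P(\lambda_{\min}(W)<2c_0r)\le Ce^{-cr}$ \cite{HT}. Choose $t$ so that $C\sqrt t\le c_0$. Then $\pi_s(g<c_0r)\le Ce^{-cr}$, and \eqref{eq:flux} completes the proof. \qed

\section{Evaluation of the correlation functions}\label{app:gin}

We prove Proposition~\ref{prop:gin}. The notation introduced here is local to this Appendix. We may assume $\im z>0$. Fix $m$ and put $k=2m$, $z_i=z+\zeta_i$ and $Z=\diag(\zeta_i)$, with $\zeta$ bounded. Let $(\lambda_1,\dots,\lambda_k)=(z_1,\dots,z_m,\bar z_1,\dots,\bar z_m)$. We write $H_a,\tH_a$ for \eqref{eq:H} at the point $\lambda_a$. Since $A$ is real, conjugating the point transposes these matrices. Define
\[
h=\Tr H^2,\qquad\alpha=\eta^2\Tr H\tH,\qquad\beta=\Tr HA_z^\dagger\tH,\qquad
\cD(A)=\prod_{i\le m}\det(A_{z_i}^\dagger A_{z_i}+\eta^2).
\]
Let $h',\alpha',\beta'$ be the same traces with the first factor $H$ replaced by $H^T$. Then $\sigma=\alpha+|\beta|^2/h$, and we put $\sigma'=\alpha'+|\beta'|^2/h'$.

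We use two elementary facts. First,
\begin{equation}\label{eq:R}
\cR=\begin{pmatrix}A_z&-\eta\\\eta&A_z^\dagger\end{pmatrix}^{-1}=\begin{pmatrix}A_z^\dagger\tH&\eta H\\-\eta\tH&A_zH\end{pmatrix},\qquad\|\cR\|\le1/\eta,\qquad\|\cR\|_2^2=2 .
\end{equation}
So for bounded $E$ we have $\log\det(1+\cR E)=\Tr\cR E-\frac12\Tr(\cR E)^2+O(1/\eta)$. Also $\eta^2h$, $\alpha$, $\eta|\beta|$ and their primed versions are at most $1$, and $|\beta|^2\le h$. This gives $c\le\sigma\le2$. Second, for any matrices $S$ and $E$,
\begin{equation}\label{eq:form}
(S+E)^\dagger(S+E)+\eta^2\le(1+\|E\|/\eta)^2\,(S^\dagger S+\eta^2).
\end{equation}

\subsection{Partial Schur decomposition}

Let $d$ be the size of $A$. A set of $m$ eigenvalues in the upper half-plane corresponds to a real invariant subspace of dimension $k$. Let $\bV$ be an orthonormal frame of it, so that $(A+\Gamma)\bV=\bV\bL$. The Jacobian of this block triangularization is $\prod_i|\det(A_V+\Gamma_V-z_i)|^2$, where the subscript denotes compression to the orthogonal complement of $\bV$ \cite{Edelman,Osman}. The measure on the Grassmannian is $2^k\delta(\bV^T\bV-1)\,d\bV/|O(k)|$. Here the delta function refers to the entries on and above the diagonal, and $|O(2)|=4\pi$.

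Write $\bV=\sqrt2(\re V,\im V)$, with $V$ a complex $d\times m$ matrix. After a real Schur decomposition, $\bL$ acts as $V\mapsto V\Lambda+\bar VT$. The matrices $\Lambda$ and $T$ are complex upper triangular, and
\[
\Lambda_{ii}=\re z_i+i\sqrt{(\im z_i)^2+|T_{ii}|^2}.
\]
Let $U$ be the strictly upper part of $\Lambda$. We obtain
\begin{align}
\rho_m&=\kappa_m\prod_{i<j}|z_i-z_j|^2|z_i-\bar z_j|^2\int I\,\prod_i\frac{\im z_i}{\im\Lambda_{ii}}\,dU\,dT,\label{eq:schur}\\
I&=(2\pi)^{-dk/2}\int\delta(\bV^T\bV-1)\,e^{-\|AV-V\Lambda-\bar VT\|_2^2}\,F(A_V)\,d\bV,\nonumber
\end{align}
where $F(A_V)=\E\prod_i|\det(A_V+\Gamma_V-z_i)|^2$ and $\kappa_m$ depends only on $m$. For $m=1$ we have $d\bL=4\,d^2\Lambda\,d^2T$ and two signs of $\im\Lambda$, so $\kappa_1=8/\pi$.

\subsection{Characteristic polynomials}

Compression changes $\cR$ by a matrix of rank at most $2k$ and norm at most $2/\eta$. So $\Tr H$ and all traces of two blocks of $\cR$ or $\bar\cR$ change by $O(\eta^{-2})$. We may use their values for $A$, uniformly in $\bV$.

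Write the determinants as Grassmann integrals. Averaging over $\Gamma_V$ produces $\exp[-\sum_{a<b}(\bar\chi_a\cdot\bar\chi_b)(\chi_a\cdot\chi_b)]$. Decouple this with an antisymmetric $k\times k$ matrix $q$ whose entries above the diagonal are standard complex Gaussians. Let $Q$ be $q$ with its two halves of columns interchanged. The result is the usual duality (compare Ref.~\cite{Osman}): $F=\E\,\mathcal P(Q)$, where $\mathcal P$ is a Pfaffian with $\mathcal P(0)=\det\bA$ and
\[
\mathcal P(Q)^2=\det\begin{pmatrix}\bA&-Q\\Q^\dagger&\bA^\dagger\end{pmatrix},\qquad
\bA=\bigoplus_a(A_V-\lambda_a),\qquad
Q=\begin{pmatrix}Q_0&q_1\\q_2&-Q_0^T\end{pmatrix}.
\]
The blocks $q_1,q_2$ are antisymmetric, and the weight is $e^{-\|Q\|_2^2/2}$. Write $Q_0=(\eta+R)u$, with $u$ unitary and $R>-\eta$ Hermitian. The Jacobian is a homogeneous polynomial of degree $m^2$ in $\eta+R$. Put $|q|^2=\|q_1\|_2^2+\|q_2\|_2^2$. We claim that
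\begin{equation}\label{eq:dom}
|\mathcal P(Q)|\,e^{-\|Q\|_2^2/2}\le C\,\cD(A_V)\,e^{-m\eta^2}e^{-c\|R\|_2^2-c|q|^2}.
\end{equation}

The Gram matrix of the two block rows has diagonal blocks $G_1=\bA\bA^\dagger+QQ^\dagger$ and $G_2=\bA^\dagger\bA+Q^\dagger Q$. Its off-diagonal block is $[\bA,Q]$, with entries $(\lambda_b-\lambda_a)Q_{ab}$. Hence
\[
|\mathcal P|^4\le\det G_1\det G_2\,\exp\big(-\|G_1^{-1/2}[\bA,Q]G_2^{-1/2}\|_2^2\big).
\]
Let $s=\|QQ^\dagger-\eta^2\|_2/\eta$. Use $\log(1+x)\le x-x^2/(2+2|x|)$, the estimate $\Tr H_a=1+O(1/\eta)$, and the assumed lower bounds on traces of products. This gives
\[
\log\det G_j-\|Q\|_2^2\le2\log\cD(A_V)-k\eta^2+Cs-\frac{cs^2}{1+s/\eta},\qquad j=1,2 .
\]
The squared norm in the exponential is at least
\[
(1+s/\eta)^{-2}\sum_{a,b}|\lambda_a-\lambda_b|^2|Q_{ab}|^2\Tr\tH_aH_b\ge c|q|^2(1+s/\eta)^{-2}.
\]
If $s\le\eta$, the upper left block of $QQ^\dagger-\eta^2$ shows that $\|R\|_2\le s+C|q|$. If $s>\eta$, then $\|R\|_2^2+|q|^2\le C\eta s$. In both cases \eqref{eq:dom} follows.

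For bounded $R$ and $q_1,q_2$, expand $\log\mathcal P$ to second order about $R=q_1=q_2=Z=0$, using \eqref{eq:R}. When $q_1=q_2=0$ we have, with $Z_u=uZu^\dagger$,
\[
\mathcal P=\det\begin{pmatrix}A_V-z-Z&-\eta-R\\\eta+R&(A_V-z-Z_u)^\dagger\end{pmatrix}.
\]
At $R=0$ and $u=1$ this equals $\cD(A_V)$. Terms containing only $Z$, or only $Z_u^\dagger$, therefore cancel in the ratio $\mathcal P/\cD(A_V)$. The blocks $q_1,q_2$ connect the two halves of $Q$, so to second order they couple only to each other. Thus
\[
\log\frac{\mathcal P\,e^{-\|Q\|_2^2/2}}{\cD(A_V)e^{-m\eta^2}}=-2\eta^2h\Tr R^2+2\eta\Tr R(\beta Z+\bar\beta Z_u^\dagger)+\alpha\Tr(ZZ_u^\dagger-ZZ^\dagger)+\mathfrak q_u(q_1,q_2)+o(1).
\]
Here $\mathfrak q_u$ is a quadratic form with bounded coefficients that do not depend on $\zeta$. By \eqref{eq:dom} its real part is uniformly negative definite, so the integral of $e^{\mathfrak q_u}$ has modulus of order one. This integral does not depend on $u$, because at $Z=0$ the Pfaffian is invariant under $q\mapsto OqO^T$ for block-diagonal unitary $O$. Integrating over $R$ gives
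\begin{equation}\label{eq:F}
F(A_V)=\kappa\,\eta^{m^2}e^{-m\eta^2}\cD(A_V)\Big[e^{-\alpha\|Z\|_2^2+\re(\beta^2\Tr Z^2)/h}\int e^{\sigma\Tr ZZ_u^\dagger}du+o(1)\Big].
\end{equation}
Here and below, $\kappa\asymp1$ denotes positive factors independent of $\zeta$ and $\bV$. For $m=1$, the scalar Gaussian integral gives $\kappa\eta=\sqrt{2\pi/h}$.

\subsection{The integral over frames}

Insert $e^{-\eta^2\|V\|_2^2}$ in $I$. On the constraint this factor equals $e^{-m\eta^2}$. Then
\begin{equation}\label{eq:I}
I=e^{m\eta^2}(\det\Sigma)^{1/2}\,\mathsf p\;\E\big[F(A_V)\,\big|\,\bV^T\bV=1\big].
\end{equation}
In this formula $\bV$ is Gaussian with covariance $\Sigma=(S^TS+\eta^2)^{-1}$, where $S=A\otimes1-1\otimes\bL^T$. The number $\mathsf p$ is the density of $\bV^T\bV$ at $1$. We evaluate the three factors in turn.

\emph{The determinant.} Bring $\bL^T$ to complex Schur form, with diagonal $\lambda$ and strictly upper part $\tau$. Comparing Hilbert--Schmidt norms gives $\|\tau\|_2^2=2\|U\|_2^2+2|T|_*^2$, where $|T|_*^2=\|T\|_2^2+\sum_i|T_{ii}|^2$. Successive Schur complements give
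\[
\det\Sigma^{-1}=\cD(A)^2\prod_b\det\big(1+\eta^2H_b^{1/2}\tau_b^\dagger\tH_{<b}\tau_bH_b^{1/2}\big).
\]
Here $\tau_b$ is the $b$-th column of $\tau$, and $\tH_{<b}=(S_{<b}S_{<b}^\dagger+\eta^2)^{-1}$ is formed from the first $b-1$ block rows and columns of the triangularized $S$.

Let $s_b=\sum_{a\le b}\|\tau_a\|^2/\eta^2$. By \eqref{eq:form}, $\tH_{<b}\ge(2+2s_{b-1})^{-1}\bigoplus_{a<b}\tH_a$. For $0\le K\le1$ and $x\ge0$ one has $\det(1+xK)\ge(1+x)^{\Tr K}$. So the $b$-th factor is at least $[(1+s_b)/(1+s_{b-1})]^{c\eta^2}$. The product telescopes to
\begin{equation}\label{eq:decay}
\cD(A)(\det\Sigma)^{1/2}\le(1+\|\tau\|_2^2/\eta^2)^{-c\eta^2}.
\end{equation}

For bounded $U$ and $T$, the logarithm of the product is $\sum_{a<b}|\tau_{ab}|^2\eta^2\Tr\tH_aH_b+o(1)$. The complexification of $\bL$ has diagonal blocks $\Lambda$ and $\bar\Lambda$, which differ by $2i\im z+O(1)$. A unitary rotation by $O(1/\eta)$ makes it block triangular and changes these blocks by $O(1/\eta)$. Hence each diagonal block of $\tau$ has squared norm $\|U\|_2^2+o(1)$, and
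\begin{equation}\label{eq:det}
\cD(A)(\det\Sigma)^{1/2}=e^{-\alpha\|U\|_2^2-\alpha'|T|_*^2}+o(1).
\end{equation}

\emph{The density.} Let $\bL_0$ correspond to $\Lambda=z$ and $T=0$. There the columns of $V$ are independent complex Gaussian vectors with covariance $H$. The matrices $V^\dagger V$ and $V^TV$ are uncorrelated, with entry variances $h$ and $(1+\delta_{ij})h'$.

For real symmetric $J$, let $\theta_j$ be the eigenvalues of $\Sigma^{1/2}(1\otimes J)\Sigma^{1/2}$. At $\bL_0$ they satisfy $|\theta_j|\le\|J\|_2/\eta^2$ and $\sum\theta_j^2\asymp\|J\|_2^2/\eta^2$. The characteristic function $\prod_j(1-2i\eta\theta_j)^{-1/2}$ of $\eta\bV^T\bV$ thus has modulus at most $(1+\|J\|_2^2/\eta^2)^{-c\eta^2}$. For general $\bL$, \eqref{eq:form} shows that the $|\theta_j|$ change by at most a factor $(1+\|\bL-\bL_0\|/\eta)^2$. Fourier inversion gives
\begin{equation}\label{eq:pbound}
\mathsf p\le C\eta^{k(k+1)/2}(1+\|\tau\|_2/\eta)^C .
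\end{equation}

For bounded $U$ and $T$, the terms of order three and higher in the logarithm of the characteristic function are $O(1/\eta)$. First-order perturbation of $\Sigma$ gives, up to $O(\eta^{-2})$,
\[
\E V^\dagger V=1+\beta(Z+U)+\bar\beta(Z+U)^\dagger,\qquad\E V^TV=\beta'(T+T^T).
\]
By dominated convergence in the Fourier integral,
\begin{equation}\label{eq:p}
\mathsf p=\kappa\,\eta^{k(k+1)/2}\Big[\exp\Big(-\frac{|\beta|^2\|Z+U\|_2^2+\re(\beta^2\Tr Z^2)}h-\frac{|\beta'|^2\|T+T^T\|_2^2}{2h'}\Big)+o(1)\Big].
\end{equation}
For $m=1$ the prefactor is $\frac12(2\pi h)^{-1/2}(2\pi h')^{-1}$. The factor $\frac12$ is the Jacobian between $\bV^T\bV$ and $(V^\dagger V,V^TV)$.

\emph{The conditional expectation.} Repeat the Fourier inversion with an extra factor $e^{i\langle\bV,E\bV\rangle}$, where $E$ is real symmetric and bounded in norm. It only multiplies the result by $e^{i\Tr\Sigma E}+o(1)$. So bounded quadratic forms concentrate at their means also under the conditioning.

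By Jacobi's identity, $\cD(A_V)/\cD(A)$ is a product of $m$ determinants. The $i$-th is that of the compression of $\cR$, taken at $z_i$, to two copies of the span of $(V,\bar V)$. Each entry of this compression is $1/\eta$ times a bounded quadratic form. Replacing the forms by their means leaves $m$ blocks of size $2$ with determinant $h\sigma$, coming from $V$, and $m$ with determinant $h'\sigma'$, coming from $\bar V$. Therefore the ratio is always at most $\eta^{-4m^2}$, and
\begin{equation}\label{eq:minor}
\E\big[\cD(A_V)/\cD(A)\,\big|\,\bV^T\bV=1\big]=(h\sigma h'\sigma')^{m^2}(1+o(1)).
\end{equation}

Insert \eqref{eq:F}, \eqref{eq:det}, \eqref{eq:p} and \eqref{eq:minor} into \eqref{eq:I} and \eqref{eq:schur}. The bounds \eqref{eq:decay} and \eqref{eq:pbound} justify the integration over $U$ and $T$. The powers of $\eta$ cancel, and so do the terms with $\Tr Z^2$. The Harish-Chandra--Itzykson--Zuber formula then gives
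\[
\rho_m=\kappa\prod_{i<j}|\zeta_i-\zeta_j|^2\,e^{-\sigma\|Z\|_2^2}\int e^{\sigma\Tr ZZ_u^\dagger}du+o(1)=c_m\det[K_\sigma(\zeta_i,\zeta_j)]+o(1),
\]
with $c_m\asymp1$ independent of $\zeta$.

\subsection{The constants}

For $m=1$ the integral over $T$ is $\int e^{-2\sigma'|T|^2}d^2T=\pi/(2\sigma')$. Up to $o(1)$,
\[
\rho_1=\frac8\pi\cdot\sqrt{\frac{2\pi}h}\cdot\frac1{2\sqrt{2\pi h}\;2\pi h'}\cdot\frac\pi{2\sigma'}\cdot h\sigma h'\sigma'=\frac\sigma\pi .
\]
So $c_1\to1$. Positivity fixes the other constants. Pass to a subsequence along which $\sigma$ and all $c_m$ converge, and use the same letters for the limits.

Take a real test function $f$ with $\int f=0$. Multiply $(\sum_\lambda f(\lambda-z))^2$ by the eigenvalue counts of $m-1$ unit disks, far from each other and from the support of $f$. The expectation is nonnegative. Pass to the limit, and then send the disks to infinity. This gives
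\[
c_m\frac\sigma\pi\int f^2\ge c_{m+1}\iint f(\zeta)f(\zeta')|K_\sigma(\zeta,\zeta')|^2 .
\]
Since $\int|K_\sigma(\zeta,\zeta')|^2d^2\zeta'=\sigma/\pi$, dilating $f$ yields $c_{m+1}\le c_m$. On the other hand, Jensen's inequality for the $m$-th power of the count in a large disk yields $c_m\ge c_1^m$. Hence $c_m=1$ for all $m$. \qed

\section{Resolvent estimates}\label{app:res}

\subsection{Proof of Lemma~\ref{lem:stein}}

Let $\bZ_s$ be the Hermitization of $Z_s$, let $\cG_s$ be the resolvent with $Z_s$ removed, and put $\mathcal M=\cG_S(z,\omega+tu)$. The resolvent identity gives $\|\cG_s\|_2\le(1+\|Z_s\|)\|\cG\|_2$ and
\begin{equation}\label{eq:exp}
\cG=\cG_s-\cG_s\bZ_s\cG_s+\cG_s\bZ_s\cG_s\bZ_s\cG .
\end{equation}
If $M_1,M_2$ are independent of $Z_s$, then averaging over $Z_s$ gives
\[
\E_s\|M_1\bZ_sM_2\|_2^2\le\frac Cr\|M_1\|_2^2\|M_2\|_2^2,\qquad\E_s|\Tr M_1\bZ_s|^2\le\frac Cr\|M_1\|_2^2 .
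\]
Gaussian hypercontractivity extends these bounds to all moments. Hence $\E|\Tr T(\cG-\cG_s)|^2$ and $\E\|\cG-\cG_s\|_2^2$ are at most $C\kappa^C/r$. The Efron--Stein inequality gives $\operatorname{Var}\Tr T\cG\le C\kappa^C$.

For the mean, insert \eqref{eq:exp} in the identity $\cG-\mathcal M=-\mathcal M(\sum_s\bZ_s+itu)\cG$. The terms linear in $\bZ_s$ have mean zero. For the quadratic terms,
\[
\E_s\bZ_s\cG_s\bZ_s=\frac tr\Big(\tfrac12\Tr\cG_s+E_s\Big),\qquad\|E_s\|\le1/\omega ,
\]
where $E_s$ consists of the transposed off-diagonal blocks of $\cG_s$. We have $\frac12\E\Tr\cG=iu$ and $u\le C\omega\kappa^2\le C\kappa^3\sqrt r$. By the preceding bounds, the quadratic terms therefore cancel the term with $itu$, up to $C\kappa^C\|\mathcal M\|_2$. Each cubic term satisfies
\[
\E|\Tr T\mathcal M\bZ_s\cG_s\bZ_s\cG_s\bZ_s\cG|\le\E\big[\|\mathcal M\bZ_s\cG_s\|_2\,\|Z_s\|\,\|\cG_s\bZ_s\cG_s\|_2\,(1+\|Z_s\|)\big]\le C\kappa^C\|\mathcal M\|_2/r .
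\]
So $|\E\Tr T(\cG-\mathcal M)|\le C\kappa^C\|\mathcal M\|_2$. Taking $T=1$ and using $\|\mathcal M\|_2^2=\im\Tr\mathcal M/(\omega+tu)$, we get $\|\mathcal M\|_2\le C\kappa^C$. This proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:res}}

Here $W$ is the exact Wishart matrix. Let $\mathcal F$ be generated by its diagonal $N\times N$ blocks $W^{aa}=(W_{aj,al})_{j,l}$. Then $D$ is $\mathcal F$-measurable, while $\Omega$ depends only on the off-diagonal blocks.

We prove \eqref{eq:res} with error $L^C\sqrt v$. This is $O(v/L^2)$ if $K$ is large enough, and it is what determines $K$. We may discard three kinds of events:
\begin{itemize}
\item events of probability $o(1)$ that do not depend on $z$;
\item events whose conditional probability given $\mathcal F$ is uniformly $o(1)$;
\item events of superpolynomially small probability for each fixed $z$.
\end{itemize}
The last kind is allowed because, with probability tending to one, $\mm$ is supported in a deterministic region of polynomial area.

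\emph{Weighted bounds.} Let $\omega_*=L^4v$ and $w=(|D-x|+\omega_*)^{-1/2}$. By \eqref{eq:bulk}, $\|w\|_2^2\le L^3v$, and clearly $\|w\|^2\le1/\omega_*$.

The event $\|W\|\le5r$ is convex and has probability at least $1-Ce^{-cr}$. On it, the Hessian of $-(r-n)\log\det W$ with respect to $\Xi$ is at least $c$. Conditionally on this event and on $\mathcal F$, the off-diagonal blocks $\Xi^{ab}$ thus have a uniformly log-concave law. They are centered, by the symmetry $\Xi^{ab}\mapsto e^{i(\theta_a-\theta_b)}\Xi^{ab}$. Hence they form a sub-Gaussian vector with a bounded constant. Talagrand's comparison theorem, used as in the proof of Chevet's inequality \cite[Secs.~8.6--8.7]{Vershynin}, gives
\[
\|w\Omega w\|\le C\|w\|\,(\|w\|_2+\sqrt v)\le C/\sqrt L ,
\]
except with probability $2e^{-v}$.

Write $\cG_c=\cG_{D+\Omega}(z',\omega)$ and $\cG_*=\cG_{D+\Omega}(z',\omega_*)$. We have $\|w^{-1}\cG_D(z',\omega_*)w^{-1}\|\le2$, so a Neumann series gives $\|w^{-1}\cG_*w^{-1}\|\le4$. Also $\cG_c=\cG_*+\delta\cG_*^2+\delta^2\cG_*\cG_c\cG_*$ with $\delta=i(\omega-\omega_*)$. Therefore
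\begin{equation}\label{eq:weighted}
\|w^{-1}\cG_cw^{-1}\|\le L^C,\qquad\|\cG_c\|_2\le L^C .
\end{equation}

\emph{Decoupling $\Omega$ from $D$.} The $a$-th block of $N$ rows of $G$ is $(W^{aa})^{1/2}O_a$, where the $O_a$ are independent Haar frames, independent of $\mathcal F$. Replace each $W^{aa}$ by an independent copy, keeping $O_a$. This produces a matrix $\Omega'$ with the law of $\Omega$ that is independent of $\mathcal F$. Its resolvent $\cG_c'$ also obeys \eqref{eq:weighted}, outside an event of superpolynomially small probability.

The entries of $\sqrt r\,O_aO_b^\dagger$, $a\ne b$, are orthonormal in $L^2$. With probability tending to one, all matrices $(W^{aa}/r)^{1/2}$ and their copies are within $CN^{-1/2}$ of the identity. Given them, every linear functional of $\Omega-\Omega'$ of unit norm has second moment at most $C/N$. So $\|w(\Omega-\Omega')w\|_2\le L\|w\|_2^2/\sqrt N$ with conditional probability $1-o(1)$. Since $v\le N$, the resolvent identity and \eqref{eq:weighted} give
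\begin{equation}\label{eq:dec}
\|\cG_c-\cG_c'\|_1\le L^C\|w\|\,\|w\|_2\,\|w(\Omega-\Omega')w\|_2\le L^C\sqrt v .
\end{equation}

The matrix $\Omega'$ is a sum of $r$ independent terms $r^{-1/2}P(Y_s\,\cdot\,Y_s^\dagger)P$, with $Y_s$ complex Gaussian $N\times N$ matrices. These terms are centered. They have uncorrelated entries of variance $1/r$ and norm at most $\|Y_s\|^2/\sqrt r$. Conditionally on $D$, Lemma~\ref{lem:stein} with $t=1$ and $\kappa=L^C$ defines $u$ and proves \eqref{eq:res} for $\cG_c'$. By \eqref{eq:dec} it holds for $\cG_c$ as well.

\emph{Removing the populations.} The resolvents of $X$ and $\widehat X$ differ by rank at most $2$. It remains to prove $\|\cG_{\widehat X}-\cG_c\|_1\le L^C$. Let $\mathbf K$ be the Hermitization of $\cK/p-z'$. Let $\mathbf C$ be the block of the Hermitization of $\widehat X$ that maps populations to coherences. Then
\begin{equation}\label{eq:pop}
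\cG_{\widehat X}-\cG_c=\begin{pmatrix}1\\-\cG_c\mathbf C\end{pmatrix}\big(\mathbf K-i\omega-\mathbf C^\dagger\cG_c\mathbf C\big)^{-1}\begin{pmatrix}1&-\mathbf C^\dagger\cG_c\end{pmatrix}.
\end{equation}
This matrix has rank at most $2N$ and norm at most $2/\omega$. For $p\ge N^{-1/2}$ we have $\omega\ge N/L^2$, and both assertions of the proposition follow.

Now let $p<N^{-1/2}$, so that $\eta_0=pN^{3/2}\le Lv$. The block $\mathbf C$ involves only off-diagonal entries of $\Xi$, and $\E\|\mathbf C\|_2^2\le CN^3$. So $\|\mathbf C\|_2^2\le LN^3$ with probability tending to one. By \eqref{eq:markov}, we have $\|w\mathbf C\|_2^2\le L^4Nv$ outside a set of mass $o(n)$. Then \eqref{eq:weighted} gives
\begin{equation}\label{eq:coupling}
\|\mathbf C^\dagger\cG_c\mathbf C\|_1\le L^CNv,\qquad\|\cG_c\mathbf C\|_2^2+\|\mathbf C^\dagger\cG_c\|_2^2\le L^CN .
\end{equation}

We claim that $\cK/p-z$ has at most $C\eta_0$ singular values below $N$, except with superpolynomially small probability. We may assume $\eta_0\le N/4$. Restrict to zero-sum vectors, use the Gaussian decomposition of \eqref{eq:K}, and delete $J=\lceil\eta_0\rceil$ rows. By Gaussian concentration, each remaining row is at distance at least $c\sqrt J/p$ from the span of the others, except with probability $e^{-cJ}$. The sum of the inverse squares of these distances equals the sum of the inverse squares of the singular values \cite{TVK}. That sum is thus at most $CNp^2/J$. At most $CN^3p^2/J\le C\eta_0$ singular values are therefore below $N$, and interlacing proves the claim.

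Since $|z'-z|=o(N)$, the matrix $\mathbf K-i\omega$ has at most $C\eta_0$ singular values below $0.9N$. By \eqref{eq:coupling}, $\mathbf C^\dagger\cG_c\mathbf C$ has at most $L^Cv$ singular values above $N/2$. The inverse in \eqref{eq:pop} is thus the sum of a matrix of rank at most $L^Cv$ and a matrix of norm at most $C/N$. By \eqref{eq:coupling} again, the second part contributes at most $L^C$ to the trace norm of \eqref{eq:pop}. The first part accounts for at most $L^Cv$ singular values of \eqref{eq:pop}, each bounded by $2/\omega\le2L/v$. Hence $\|\cG_{\widehat X}-\cG_c\|_1\le L^C$. \qed

\end{document}
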